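\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{exs}{Examples}

\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
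\numberwithin{equation}{section}

\begin{document}

\title[Studentized normality at the least squares rate]{Studentized normality at the least squares rate in non-explosive autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares loses its asymptotic normality at a unit root. We show that this discontinuity can be removed at no cost in rate. Consider a scalar or vector autoregression of fixed order, with bounded coefficients, a tight initial value, i.i.d.\ noise of finite nonsingular variance, and a companion matrix satisfying $\rho(A_n) \leq 1 + c/n$. Nothing else is assumed on the position or the multiplicity of the roots. We construct an explicit instrumental estimator whose error, multiplied by an observable matrix, has the same normal limit along every such sequence, and is exactly normal when the noise is Gaussian. It has the rate of least squares in every direction, and it is asymptotically equivalent to least squares whenever $n(1-\rho(A_n)) \to +\infty$. A second estimator gives normal $t$-ratios for linear combinations of the coefficients of an equation. It keeps the least squares rate when $A_n$ converges to a matrix whose unit roots are simple, and otherwise loses at most an arbitrarily slowly diverging factor. Finally, the outer neighborhood of the unit circle is different: for any predictable orthonormal instruments, the rate is lost along some sequence of explosive Gaussian AR(2) processes with $\rho(A_n) \to 1$.
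\end{abstract}

\maketitle

\section{Introduction and motivation}
\label{Sec_Intro}

This paper is concerned with inference in autoregressive (AR) processes whose roots may lie anywhere in the closed unit disc. In the model $X_k = \theta X_{k-1} + \veps_k$ with unit noise variance, the self-normalized error of the least squares (OLS) estimator satisfies
\begin{equation*}
\Big( \sum_{k=1}^n X_{k-1}^2 \Big)^{1/2} \big( \wh{\theta}_n - \theta \big) \cvgd \cN(0,1) \quad \text{or} \quad \Big( \sum_{k=1}^n X_{k-1}^2 \Big)^{1/2} \big( \wh{\theta}_n - \theta \big) \cvgd \frac{\int_0^1 W \, \mathrm{d}W}{\big( \int_0^1 W^2 \, \mathrm{d}t \big)^{1/2}}
\end{equation*}
according as $|\theta| < 1$ or $\theta = 1$, where $W$ is a Wiener process. At higher orders the limit depends on the position and the multiplicity of the unit roots, see \citet{CW88}. For roots at distance $O(1/n)$ from the circle it also depends on parameters that cannot be estimated consistently, see \citet{CW87} and \citet{P87}. Normality survives in the AR(1) process as long as $n(1-|\theta_n|) \to +\infty$, see \citet{GP06} and \citet{PM07}.

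Our starting point is the work of \citet{BP23}, who carry the last result over to AR$(p)$ processes. They assume that the companion matrix $A_n$ has spectral radius $1 - c/v_n$ with $1 \ll v_n \ll n$, and that it converges to a matrix with distinct eigenvalues and unit roots at $\pm 1$ only. They stress that this bridge does not connect with the unstable case. They also recall that random coefficient models have no such problem, because a weighted estimator is normal there in all regimes. It is natural to ask whether the AR$(p)$ process itself admits an estimator with the three following properties.
\begin{enumerate}[label=(\alph*)]
\item Its studentized error has one normal limit on the whole closed stability region.
\item It converges as fast as the OLS, in every direction and for every root configuration.
\item It is equivalent to the OLS in the stable and nearly unstable regimes.
\end{enumerate}
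We prove that it does.

\smallskip

Several partial answers are known. \citet{LS83} restore normality in the AR(1) process by sampling until a prescribed information is reached, see also \citet{GK08} and, for exactly normal weighted versions, \citet{KV17}. The sample size is then random. Test inversion, as in \citet{M07} and \citet{HD23}, keeps the rate, but needs critical values simulated at each parameter and restrictions on the roots. Lag augmentation \citep{TY95} and the IVX instruments of \citet{PM09} give standard limits at a slower rate. \citet{HD23} prove their uniform validity for vector processes without seasonal roots or higher orders of integration. \citet{MP25} obtain a normal $t$-ratio for a single root anywhere on the real line, again at a rate slower than $n$ at the unit root. \citet{BD15} recover the rate in regressions on stationary or nearly integrated predictors by combining several kinds of instruments.

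Two lines of work are closest to ours. The first is the Cauchy estimator of \citet{SS99}, which uses $\sgn(X_{k-1})$ as an instrument. For $p=1$ it satisfies (a) and (b), but not (c), and \citet{SS00} adapt it to seasonal unit root tests. With several persistent regressors the signs have a random limiting covariance, and \citet{IKS25} explain that their Wald statistic then requires asymptotic exogeneity. The second is the use of predictable weights in adaptive regressions, see \citet{DMST18}, \citet{H21}, \citet{K21} and \citet{YKZ23}. Our first estimator belongs to the class studied in the last reference, where a logarithmic factor is lost for the AR(1) process and the attainable variance in higher dimension is left open. To our knowledge, no estimator based on a sample of fixed size was known to satisfy (a) and (b) for arbitrary roots, or to satisfy (a), (b) and (c) even for $p=1$.

\smallskip

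It costs nothing to work in a more general model. For each $n$ we observe $(\Phi_{k-1}, Y_k)_{1 \leq k \leq n}$, with values in $\dR^p \times \dR^d$, where
\begin{equation}
\label{Model}
\Phi_k = A_n \Phi_{k-1} + B_n \veps_k \quad \text{and} \quad Y_k = \theta_n^T \Phi_{k-1} + \veps_k.
\end{equation}
The dimensions are fixed, and the matrices $A_n$, $B_n$ and $\theta_n \in \dR^{p \times d}$ are deterministic and unknown. The index $n$ of the triangular array is dropped from the observations. The AR$(p)$ process corresponds to $d=1$, $Y_k = X_k$, $\Phi_k = (X_k, \ldots, X_{k-p+1})^T$, $B_n = (1, 0, \ldots, 0)^T$ and $A_n$ the companion matrix of $\theta_n$. Vector autoregressions and predictive regressions are also covered. The OLS estimator based on $k$ observations is
\begin{equation*}
\wh{\theta}_k = S_k^{-1} \sum_{j=1}^k \Phi_{j-1} Y_j^T \quad \text{where} \quad S_k = \sum_{j=1}^k \Phi_{j-1} \Phi_{j-1}^T.
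\end{equation*}

The main idea is to give each of $p$ sign instruments its own segment of the sample, and to take each sign in a direction that the other instruments have missed. The instruments are then exactly orthonormal, which gives (a). Their cross-moment matrix with the regressors is triangular in a suitable basis, which gives (b). A preliminary step that imitates the OLS gives (c). The companion matrix is not diagonalized in this argument, so that repeated and clustering roots need no special care. Section \ref{Sec_Results} contains the hypotheses, the estimators and the results. Section \ref{Sec_Tools} contains the proofs, and Section \ref{Sec_Appli} gives applications and open questions.

\section{Main results}
\label{Sec_Results}

We write $\rho_n = \rho(A_n)$, $|\cdot|$ for the Euclidean norm, $\Vert \cdot \Vert$ for the operator norm and $\preceq$ for the order on symmetric matrices. We set $\sgn(0) = 1$. The first three hypotheses below are our standing ones. The fourth is only used in Theorem \ref{Thm_Sub}(ii).

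\begin{enumerate}[label=(H$_\arabic*$)]
\item \label{HN} \textit{Noise}. The $\veps_k$ are i.i.d., centered and independent of $\Phi_0$. Their distribution does not depend on $n$ and has a finite invertible covariance matrix $\Omega$.
\item \label{HI} \textit{Excitation and initial value}. With
\begin{equation*}
\Sigma_k = \Sigma_{n,\,k} = \sum_{j=0}^{k-1} A_n^j B_n \Omega B_n^T (A_n^T)^j,
\end{equation*}
the matrix $\Sigma_p$ is invertible and $\Sigma_p^{-1/2} \Phi_0 = O_p(1)$.
\item \label{HR} \textit{Spectral radius}. There is $c \geq 0$ such that $\rho_n \leq 1 + c/n$.
\item \label{HS} \textit{Simple unit roots}. We have $(A_n, B_n) \to (A, B)$, the limit of $\Sigma_p$ is invertible, and the eigenvalues of $A$ of modulus 1 are algebraically simple.
\end{enumerate}

For an autoregression of order $q$ in companion form, the matrix $(B_n, A_n B_n, \ldots, A_n^{q-1} B_n)$ is triangular with unit diagonal. Hence \ref{HI} holds as soon as $\theta_n$ is bounded and $\Phi_0 = O_p(1)$. In the scalar case, \ref{HR} already forces $\theta_n$ to be bounded.

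We denote by $\cN_{r \times d}(\Omega)$ the distribution of an $r \times d$ matrix with independent $\cN_d(0, \Omega)$ rows, and by $\wh{\Omega}_n$ the average of the outer products of the OLS residuals. Throughout, $m = \lfloor n/2 \rfloor$ and $G_k$ is the lower triangular Cholesky factor of $S_k$. A quantity that involves the inverse of a singular matrix is set to zero. For $\xi_n \geq 0$, we say that $\xi_n$ is \textit{bounded below in probability} if $\lim_{\delta \to 0} \limsup_n \dP(\xi_n < \delta) = 0$.

\subsection{Estimation of the whole parameter}
\label{Sec_Whole}

We build instruments $z_k \in \dR^p$ that depend only on $\Phi_0, \ldots, \Phi_{k-1}$. Let
\begin{equation*}
Q_k = \sum_{j=1}^k z_j z_j^T \quad \text{and} \quad R_k = \sum_{j=1}^k z_j \Phi_{j-1}^T.
\end{equation*}
Suppose that $n \geq 16 p^2$, so that $n' = n - p \lceil \sqrt{n} \rceil > m$.

\smallskip

\noindent \textit{Step 1 (imitating the OLS).} Let $y_k = \sqrt{k/n}\; G_k^{-1} \Phi_{k-1}$. For $k \leq \tau$, set $z_k = y_k$ if
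\begin{align}
& |y_k| \leq n^{-1/4}, \label{Adm1} \\
& Q_{k-1} + y_k y_k^T \preceq \sqrt{k/n}\; I_p, \label{Adm2} \\
& k \leq m \quad \text{or} \quad |\det(R_{k-1} + y_k \Phi_{k-1}^T)| \geq |\det R_{k-1}|, \label{Adm3}
\end{align}
and set $z_k = 0$ otherwise. The end $\tau$ of this step is decided at time $m$,
\begin{equation}
\label{Tau}
\tau = n' \quad \text{if} \quad (\det R_m)^2 > 4^{-p} \det S_m, \qquad \tau = m \quad \text{otherwise}.
\end{equation}

\noindent \textit{Step 2 (signs).} Write $I_p - Q_\tau = \sum_{j=1}^p \mu_j\, o_j o_j^T$ with $(o_j)$ orthonormal. By \eqref{Adm2}, we have $1 - \sqrt{\tau/n} \leq \mu_j \leq 1$. Cut $\{\tau+1, \ldots, n\}$ into consecutive blocks $J_1, \ldots, J_p$ whose lengths differ by at most one. If $R$ is the value of $R_k$ just before $J_j$, choose a unit vector $u_j$ such that
\begin{equation}
\label{Dir}
o_i^T R\, u_j = 0 \quad \text{for all } i \neq j, \qquad o_j^T R\, u_j \geq 0.
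\end{equation}
This is possible because there are only $p-1$ equations. Any measurable choice of $o_j$ and $u_j$ will do. Then set
\begin{equation*}
\forall\, k \in J_j, \quad z_k = \sqrt{\frac{\mu_j}{|J_j|}}\; \sgn(u_j^T \Phi_{k-1})\; o_j.
\end{equation*}

Whatever the data, these instruments satisfy
\begin{equation}
\label{Ortho}
\sum_{k=1}^n z_k z_k^T = I_p \quad \text{and} \quad \max_{k \leq n} |z_k| \leq n^{-1/4}.
\end{equation}
The estimator, and the fraction of the information that it retains in the worst direction, are
\begin{equation}
\label{Est}
\wt{\theta}_n = R_n^{-1} \sum_{k=1}^n z_k Y_k^T \quad \text{and} \quad \kappa_n = \lmin\big( S_n^{-1} R_n^T R_n \big).
\end{equation}
Bessel's inequality gives $R_n^T R_n \preceq S_n$, so that $0 \leq \kappa_n \leq 1$. The number $\sqrt{\kappa_n}$ is called the affinity in \citet{YKZ23}.

\begin{thm}
\label{Thm_Main}
Assume that \ref{HN} holds.
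\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Whatever $A_n$, $B_n$ and $\Phi_0$,
\begin{equation*}
\sum_{k=1}^n z_k \big( Y_k - \theta_n^T \Phi_{k-1} \big)^T \cvgd \cN_{p \times d}(\Omega).
\end{equation*}
If the noise is Gaussian, this is an equality in distribution for every $n \geq 16 p^2$. The left-hand side is $R_n (\wt{\theta}_n - \theta_n)$ whenever $R_n$ is invertible.
\item If \ref{HI} and \ref{HR} hold, then $\kappa_n$ is bounded below in probability, $\wh{\Omega}_n \cvgp \Omega$,
\begin{equation*}
R_n \big( \wt{\theta}_n - \theta_n \big) \cvgd \cN_{p \times d}(\Omega) \quad \text{and} \quad S_n^{1/2} \big( \wt{\theta}_n - \theta_n \big) = O_p(1).
\end{equation*}
\item If in addition $n(1-\rho_n) \to +\infty$, then $\kappa_n \cvgp 1$,
\begin{equation*}
(n \Sigma_n)^{1/2} \big( \wt{\theta}_n - \wh{\theta}_n \big) \cvgp 0 \quad \text{and} \quad (n \Sigma_n)^{1/2} \big( \wt{\theta}_n - \theta_n \big) \cvgd \cN_{p \times d}(\Omega).
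\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{Sec_ProofMain}.
\end{proof}

Part (iii) covers the whole range $v_n \ll n$ of \citet{BP23}, however slowly $n/v_n$ diverges. Part (ii) continues the result through the zone $v_n \asymp n$ and up to the unit circle. As the sequence of models is arbitrary, the conclusions are uniform.

\begin{cor}
\label{Cor_Unif}
Consider the scalar AR$(p)$ process under \ref{HN}, with an initial value whose distribution depends neither on $n$ nor on $\theta$. Let $\Theta$ be the set of parameters whose companion matrix has spectral radius at most 1, let $q_\alpha$ be the quantile of order $1-\alpha$ of the $\chi^2_p$ distribution, and let
\begin{equation*}
\mathcal{C}_n = \big\{ \vartheta \in \dR^p : |R_n (\wt{\theta}_n - \vartheta)|^2 \leq q_\alpha\, \wh{\Omega}_n \big\}.
\end{equation*}
Then,
\begin{equation*}
\lim_{n \to +\infty}\, \sup_{\theta \in \Theta} \big| \dP_\theta(\theta \in \mathcal{C}_n) - (1-\alpha) \big| = 0 \quad \text{and} \quad \lim_{\delta \to 0}\, \limsup_{n \to +\infty}\, \sup_{\theta \in \Theta} \dP_\theta(\kappa_n < \delta) = 0.
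\end{equation*}
When $\kappa_n > 0$, a translate of $\mathcal{C}_n$ is contained in the usual OLS ellipsoid dilated by $\kappa_n^{-1/2}$.
\end{cor}
\begin{proof}
If one of the two limits failed, it would fail along some sequence $(\theta_n)$ in $\Theta$, contradicting Theorem \ref{Thm_Main}(ii). The last claim is the inequality $R_n^T R_n \succeq \kappa_n S_n$.
\end{proof}

\begin{exs}
Step 1 only serves part (iii). The proof shows that (i) and (ii) remain true if we take $\tau = 0$, and the estimator is then very simple.
\begin{itemize}
\item For $p=1$, it is the Cauchy estimator $\sum \sgn(X_{k-1}) X_k / \sum |X_{k-1}|$.
\item For $p=2$, use the instrument $\sgn(X_{k-1})$ on the first half of the sample, and compute there $a = \sum |X_{k-1}|$ and $b = \sum \sgn(X_{k-1}) X_{k-2}$. On the second half, use $\sgn(a X_{k-2} - b X_{k-1})$. The resulting estimator has a normal studentized error on the whole closed stability triangle. At the double unit root, it estimates $\theta_2$ at rate $n$ and $\theta_1 + \theta_2$ at rate $n^2$, like the OLS.
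\end{itemize}
\end{exs}

\subsection{Linear combinations}
\label{Sec_Sub}

Let $\psi_n = C_n \theta_n$, where $C_n$ is a known deterministic $r \times p$ matrix of fixed rank $r$. Theorem \ref{Thm_Main} does not say that $R_n$ is asymptotically independent of the normal limit. So it provides conservative regions for $\psi_n$ by projection, but no normal $t$-ratio in general. For this we need instruments that are nearly orthogonal to the nuisance regressors.

Complete $C_n$ into an invertible matrix $\bar{C}_n$ of which it forms the last $r$ rows, and replace $(\theta_n, \Phi_k)$ by $(\bar{C}_n \theta_n, \bar{C}_n^{-T} \Phi_k)$. We may thus assume that $\psi_n$ consists of the last $r$ rows of $\theta_n$. Vectors of $\dR^p$ are split as $x = (x^\circ, x^\bullet) \in \dR^{p-r} \times \dR^r$, and $G_k^\bullet$ is the bottom-right $r \times r$ block of $G_k$. The OLS estimator $\wh{\psi}_k = C_n \wh{\theta}_k$ has the precision matrix
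\begin{equation*}
P_k = (C_n S_k^{-1} C_n^T)^{-1} = G_k^\bullet\, (G_k^\bullet)^T.
\end{equation*}
Fix a gain $\gamma_n$ with $1 \ll \gamma_n \ll \sqrt{n}$ and an integer lag $h_n$ with $1 \ll h_n \ll n$.

\smallskip

\noindent \textit{Step 1 (is the OLS safe?).} Let $m_0 = \lfloor \sqrt{n h_n} \rfloor$ and
\begin{equation*}
\wh{F}_n = \Big( \sum_{k=1}^{m_0} \Phi_{k-1+h_n} \Phi_{k-1}^T \Big) S_{m_0}^{-1}.
\end{equation*}
On the event $\cE_n = \{ \rho(\wh{F}_n) < 1/2 \}$, set $\wt{\psi}_n = \wh{\psi}_n$ and $T_n = (G_n^\bullet)^T$. Otherwise go to Step 2.

\smallskip

\noindent \textit{Step 2 (feedback).} For $k > m$, let $g_k = G_m^{-1} \Phi_{k-1}$. Cut $\{m+1, \ldots, n\}$ into consecutive blocks $K_1, \ldots, K_r$ whose lengths differ by at most one. The last $\lceil \sqrt{n} \rceil$ indices of a block form its \textit{tail}, and the others form its \textit{body}. Scalar instruments $\zeta_k$ are built block after block. At the start of $K_j$, choose a unit vector $u_j \in \dR^r$ orthogonal to $\nu_1, \ldots, \nu_{j-1}$, where $\nu_i = \sum_{k \in K_i} \zeta_k g_k^\bullet$, and reset a vector $w \in \dR^{p-r}$ to zero. For $k$ in the body, let
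\begin{equation}
\label{LMS}
\zeta_k^* = \frac{u_j^T g_k^\bullet - \gamma_n\, w_{k-1}^T g_k^\circ}{1 + \gamma_n |g_k^\circ|^2/2} \quad \text{and} \quad w_k = w_{k-1} + \zeta_k\, g_k^\circ.
\end{equation}
Here $\zeta_k = \zeta_k^*$ if $|g_k| \leq n^{-1/4}$ and if this choice keeps the sum of the $\zeta_i^2$ over the block at most 1, and $\zeta_k = 0$ otherwise. On the tail, $\zeta_k$ is $\sgn(u_j^T g_k^\bullet)$ times the nonnegative constant that makes $\sum_{k \in K_j} \zeta_k^2 = 1$. With $(e_j)$ the canonical basis of $\dR^r$, put $z_k' = \zeta_k e_j$ on $K_j$, $N_n = \sum_{k>m} z_k' (g_k^\bullet)^T$ and
\begin{equation}
\label{EstSub}
T_n = N_n (G_m^\bullet)^T, \qquad \wt{\psi}_n = \wh{\psi}_m + T_n^{-1} \sum_{k=m+1}^n z_k' \big( Y_k - \wh{\theta}_m^{\,T} \Phi_{k-1} \big)^T.
\end{equation}

The recursion \eqref{LMS} is a least mean squares filter, close to the decorrelation weights of \citet{DMST18}. The information retained is now measured by $\kappa_n' = \lmin(P_n^{-1} T_n^T T_n)$.

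\begin{thm}
\label{Thm_Sub}
Assume that \ref{HN}, \ref{HI} and \ref{HR} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item We have $T_n (\wt{\psi}_n - \psi_n) \cvgd \cN_{r \times d}(\Omega)$, and $\gamma_n^{4r} \kappa_n'$ is bounded below in probability.
\item If \ref{HS} holds in the original coordinates, then $\kappa_n'$ is bounded below in probability. In particular, $P_n^{1/2} (\wt{\psi}_n - \psi_n) = O_p(1)$.
\item If $h_n (1 - \rho_n) \to +\infty$, then $\wt{\psi}_n = \wh{\psi}_n$ and $\kappa_n' = 1$ with probability tending to 1.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{Sec_ProofSub}.
\end{proof}

\begin{rem}
The gain $\gamma_n$ may diverge as slowly as we like. Hypothesis \ref{HS} is implied by the assumption of distinct limiting eigenvalues made by \citet{BP23}. It allows any number of real or complex unit roots, each of them exact or approached at its own speed. With $h_n = \lfloor n/\ln n \rfloor$, part (iii) covers $v_n = n^\alpha$ for all $0 \leq \alpha < 1$.
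\end{rem}

\subsection{The outer neighborhood}

Part (i) of Theorem \ref{Thm_Main} also holds for explosive processes, and one may hope that better instruments would extend part (ii) to them. This is not so.

\begin{prop}
\label{Prop_Outer}
Consider the AR$(2)$ process $X_k = (\lambda + \lambda^{-1}) X_{k-1} - X_{k-2} + \veps_k$, started from zero, with standard Gaussian noise. For each $n$, let $z_1, \ldots, z_n \in \dR^2$ be any instruments such that $z_k$ is a measurable function of $X_1, \ldots, X_{k-1}$ that does not depend on $\lambda$, and $\sum_{k} z_k z_k^T = I_2$. Define $\kappa_n$ by \eqref{Est}. Then there is a sequence $\lambda_n > 1$ with $\lambda_n \to 1$ along which $\kappa_n \cvgp 0$.
\end{prop}
\begin{proof}
See Section \ref{Sec_ProofOuter}.
\end{proof}

When the two roots are reciprocal, the current value of the stable component is confounded with the current error on the explosive root. Only later observations reveal it, and a predictable instrument cannot wait for them.

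\section{Technical tools}
\label{Sec_Tools}

Let $\cF_k = \sigma(\Phi_0, \veps_1, \ldots, \veps_k)$. A sequence $(c_k)$ is predictable if $c_k$ is $\cF_{k-1}$-measurable. Under \ref{HI}, let $L_n$ be the Cholesky factor of $n \Sigma_n$, and set
\begin{equation*}
x_k = L_n^{-1} \Phi_{k-1}, \quad \bar{S}_k = \sum_{j=1}^k x_j x_j^T, \quad \bar{R}_k = \sum_{j=1}^k z_j x_j^T = R_k L_n^{-T}, \quad \bar{G}_k = L_n^{-1} G_k.
\end{equation*}
Since $L_n$ is lower triangular, $\bar{G}_k$ is the Cholesky factor of $\bar{S}_k$.

\subsection{Linear algebra}

The first lemma takes the place of a diagonalization of $A_n$.

\begin{lem}[Doubling]
\label{Lem_Doub}
Assume that \ref{HI} and \ref{HR} hold. There is $D \geq 2$, depending only on $p$ and $c$, such that for $p \leq k \leq n$ and $0 \leq j \leq k$,
\begin{equation}
\label{Doub}
\Sigma_{2k} \preceq D\, \Sigma_k \quad \text{and} \quad \big\Vert \Sigma_k^{-1/2} A_n^j\, \Sigma_k^{1/2} \big\Vert \leq \sqrt{D}.
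\end{equation}
Moreover, for every integer $1 \leq h \leq n/p$,
\begin{equation}
\label{Forget}
\big\Vert L_n^{-1} A_n^{ph} L_n \big\Vert \leq \sqrt{D}\, \big( (1+\rho_n^h)^p - 1 \big).
\end{equation}
\end{lem}
\begin{proof}
For $1 \leq h \leq n$, the Cayley--Hamilton theorem applied to $A_n^h$ gives
\begin{equation}
\label{CH}
A_n^{ph} = \sum_{i=0}^{p-1} a_i A_n^{ih} \quad \text{with} \quad \sum_{i=0}^{p-1} |a_i| \leq (1+\rho_n^h)^p - 1 \leq (1+e^c)^p.
\end{equation}
By iteration, $A_n^{qh} = \sum_{i<p} a_{q,i} A_n^{ih}$ for every $q < 4p$, with coefficients bounded in terms of $p$ and $c$. Since $\Sigma_{ph} = \sum_{i<p} A_n^{ih} \Sigma_h (A_n^{ih})^T$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\Sigma_{4ph} = \sum_{q<4p} A_n^{qh}\, \Sigma_h (A_n^{qh})^T \preceq \Big( \sum_{q<4p}\, \sum_{i<p} a_{q,i}^2 \Big) \Sigma_{ph} \preceq D\, \Sigma_{ph}.
\end{equation*}
For $h = \lfloor k/p \rfloor$ we have $ph \leq k \leq 2ph$, and the first part of \eqref{Doub} follows. The second part comes from $A_n^j \Sigma_k (A_n^j)^T \preceq \Sigma_{j+k} \preceq \Sigma_{2k}$. Finally, $L_n$ is $(n\Sigma_n)^{1/2}$ times an orthogonal matrix, so that \eqref{Forget} follows from \eqref{CH} and from \eqref{Doub} with $k=n$.
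\end{proof}

The next lemma is deterministic. It is the reason for the choice \eqref{Dir}.

\begin{lem}[Triangularity]
\label{Lem_Tri}
The instruments of Section \ref{Sec_Whole} satisfy
\begin{equation*}
|\det \bar{R}_n| \geq |\det \bar{R}_\tau| \quad \text{and} \quad |\det \bar{R}_n| \geq \prod_{j=1}^p \bigg( \sqrt{\frac{\mu_j}{n}}\, \inf_{|u|=1} \sum_{k \in J_j} |u^T x_k| \bigg).
\end{equation*}
\end{lem}
\begin{proof}
Let $O = (o_1, \ldots, o_p)$. During the block $J_j$, only row $j$ of $O^T R_k$ changes. Its product with $u_j$ starts nonnegative and increases by $(\mu_j/|J_j|)^{1/2} \sum_{k \in J_j} |u_j^T \Phi_{k-1}|$. The other rows are orthogonal to $u_j$. Hence the determinant, as a linear function of row $j$, is a (possibly zero) multiple of this product, and its modulus cannot decrease. This is the first inequality.

The rows $i<j$ already have their final value when $u_j$ is chosen, so that $o_i^T R_n u_j = 0$ for $i<j$. Let $V$ have the unit columns $v_j = L_n^T u_j / |L_n^T u_j|$. Then $O^T \bar{R}_n V$ is lower triangular, and its $j$-th diagonal entry is at least $(\mu_j/n)^{1/2} \sum_{k \in J_j} |v_j^T x_k|$. Since $|\det V| \leq 1$ by Hadamard's inequality, the second inequality follows.
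\end{proof}

\subsection{Behavior of the regressors}

We shall use two standard facts, valid under \ref{HN} for arrays of predictable vectors $c_k \in \dR^d$. The first is Lenglart's inequality,
\begin{equation}
\label{Leng}
\forall\, a, b > 0, \quad \dP\Big( \Big| \sum_k c_k^T \veps_k \Big| > a \Big) \leq \frac{b}{a^2} + \dP\Big( \sum_k c_k^T \Omega\, c_k > b \Big).
\end{equation}
The second is the martingale central limit theorem, see Cor. 3.1 of \citet{HH80}. For a constant $v$,
\begin{equation}
\label{CLT}
\sum_k c_k^T \Omega\, c_k \cvgp v \quad \text{and} \quad \max_k |c_k| \cvgp 0 \quad \Longrightarrow \quad \sum_k c_k^T \veps_k \cvgd \cN(0, v).
\end{equation}

\begin{lem}[Weighted sums]
\label{Lem_Sum}
Assume that \ref{HN} holds, and consider all finite sums $\xi = \sum_j c_j^T \veps_j$ with deterministic coefficients and variance at most 1. Their squares are uniformly integrable. Moreover, there is $b \in (0,1)$ such that $\dP(|x + \xi| \geq b) \geq b$ for every $x \in \dR$ and every such $\xi$ of variance 1.
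\end{lem}
\begin{proof}
We have $\sum_j |c_j|^2 \leq \Vert \Omega^{-1} \Vert$. Split $\veps_j$ into a bounded centered part and a centered remainder of arbitrarily small variance. Then $\xi$ splits into a term uniformly bounded in $L^4$ and a term uniformly small in $L^2$, which proves uniform integrability.

Choose $K \geq 1$ with $\dE[\xi^2 \ind_{\{|\xi| > K\}}] \leq 1/2$ for all $\xi$, and let $a = 1/(8K)$. If $\xi$ has variance 1, then $\dE|\xi| \geq 4a$. As $\xi$ is centered, $2a \leq \dE[\xi^+] \leq a + \dP(\xi \geq a)^{1/2}$. Thus $\dP(\xi \geq a) \geq a^2$, and likewise $\dP(\xi \leq -a) \geq a^2$. We can take $b = a^2$.
\end{proof}

\begin{lem}[Design]
\label{Lem_Des}
Assume that \ref{HN}, \ref{HI} and \ref{HR} hold. Let $J = J(n)$ be a deterministic subset of $\{1, \ldots, n\}$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item We have $\sum_{k \leq n} |x_k|^2 = O_p(1)$, and $\sum_{k \in J} |x_k|^2 \cvgp 0$ if $|J| = o(n)$. For every $\delta > 0$,
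\begin{equation*}
\sum_{k=1}^n |x_k|^2\, \ind_{\{ |x_k| > \delta n^{-1/4} \}} \cvgp 0.
\end{equation*}
\item If $J$ is an interval and $\liminf |J|/n > 0$, then
\begin{equation*}
\inf_{|u|=1} \frac{1}{\sqrt{n}} \sum_{k \in J} |u^T x_k| \quad \text{and} \quad \lmin\Big( \sum_{k \in J} x_k x_k^T \Big)
\end{equation*}
are bounded below in probability.
\item If $n(1-\rho_n) \to +\infty$, then $\max_{k \leq n} \Vert \bar{S}_k - (k/n) I_p \Vert \cvgp 0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write $x_k = x_k' + x_k''$ with $x_k'' = L_n^{-1} A_n^{k-1} \Phi_0$. By \ref{HI}, $\Phi_0 \Phi_0^T \preceq O_p(1)\, \Sigma_p$. In addition, $\sum_{k<n} A_n^k \Sigma_p (A_n^k)^T \preceq p\, \Sigma_{n+p} \preceq p D\, \Sigma_n$. The vector $\sqrt{n}\, x_k'$ is a weighted sum of the noise, whose covariance is at most $I_p$ since $\Sigma_{k-1} \preceq \Sigma_n$. Therefore,
\begin{equation}
\label{Split}
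\sum_{k=1}^n |x_k''|^2 = O_p(1/n) \quad \text{and} \quad \dE |x_k'|^2 \leq p/n,
\end{equation}
and the variables $n |x_k'|^2$ are uniformly integrable by Lemma \ref{Lem_Sum}. The three claims follow from Markov's inequality, using $\max_k |x_k''| = o_p(n^{-1/4})$ for the last one.

\smallskip

(b) We combine Lemma \ref{Lem_Doub} with the block small-ball method of \citet{SMTJR18}. Let $|J| \geq \alpha n$, fix an integer $N \geq 1$, and set $h = \lfloor \alpha n/(2N) \rfloor$. For large $n$ we have $h \geq \max(p, \alpha n/(4N))$, and repeated use of \eqref{Doub} gives
\begin{equation*}
\Sigma_h \succeq s_N^2\, \Sigma_n \quad \text{with} \quad s_N^2 = D^{-1} \big( \alpha/(4N) \big)^{\log_2 D}.
\end{equation*}
The interval $J$ contains $N$ consecutive segments of the form $\{t+1, \ldots, t+2h\}$. Fix a unit vector $u$. For $k$ in the second half of a segment, $\sqrt{n}\, u^T x_k$ is an $\cF_t$-measurable variable plus an independent weighted sum of the noise, of variance at least $s_N^2$. By Lemma \ref{Lem_Sum}, the proportion of those $h$ indices for which $\sqrt{n}\, |u^T x_k| \geq b\, s_N$ has conditional mean at least $b$ given $\cF_t$. This proportion lies in $[0,1]$ and is $\cF_{t+2h}$-measurable. By the Azuma--Hoeffding inequality, the $N$ proportions add up to at least $bN/2$, except with probability $e^{-b^2 N/8}$. Outside this exceptional event,
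\begin{equation*}
f(u) := \frac{1}{\sqrt{n}} \sum_{k \in J} |u^T x_k| \geq \frac{bN}{2} \cdot \frac{h\, b\, s_N}{n} \geq \frac{\alpha\, b^2 s_N}{8} =: 2 \delta_N.
\end{equation*}
The function $f$ is Lipschitz with constant $(\sum_k |x_k|^2)^{1/2}$. The unit sphere has a net of mesh $\delta_N/N$ with at most $(3N/\delta_N)^p$ points. Hence, for large $n$,
\begin{equation*}
\dP\Big( \inf_{|u|=1} f(u) < \delta_N \Big) \leq (3N/\delta_N)^p\, e^{-b^2 N/8} + \dP\Big( \sum_{k=1}^n |x_k|^2 > N^2 \Big).
\end{equation*}
Since $1/\delta_N$ grows polynomially in $N$, the upper limit in $n$ of the right-hand side tends to zero as $N \to +\infty$. The claim on the eigenvalue follows from $f(u)^2 \leq \sum_{k \in J} (u^T x_k)^2$.

\smallskip

(c) Choose $h = o(n)$ with $h(1-\rho_n) \to +\infty$ and let $\ell = ph$. By \eqref{Forget}, the matrix $F = L_n^{-1} A_n^\ell L_n$ tends to zero. For $k > \ell$,
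\begin{equation*}
x_k = F x_{k-\ell} + \xi_k \quad \text{with} \quad \xi_k = L_n^{-1} \sum_{j=0}^{\ell-1} A_n^j B_n \veps_{k-1-j}.
\end{equation*}
By (a), we may discard the indices $k \leq \ell$ and replace $x_k$ by $\xi_k$. The sequence $(\xi_k)$ is stationary and $\ell$-dependent. As $0 \preceq \Sigma_n - \Sigma_\ell \preceq A_n^\ell \Sigma_n (A_n^\ell)^T$, we have $\Vert n\, \dE[\xi_k \xi_k^T] - I_p \Vert \leq \Vert F \Vert^2 \to 0$. The entries of $n\, \xi_k \xi_k^T$ are uniformly integrable. Once they are truncated at a level $K$, their sum over $k \leq tn$ divided by $n$ has variance $O(K^2 \ell/n)$. It follows that $\bar{S}_{\lfloor tn \rfloor} \cvgp t I_p$ for each $t \in [0,1]$. The convergence is uniform because $\bar{S}_k$ is nondecreasing in $k$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm_Main}}
\label{Sec_ProofMain}

\subsubsection*{Part (i)} Fix $\Xi \in \dR^{p \times d}$ and let $c_k = \Xi^T z_k$, $M_k = \sum_{j \leq k} c_j^T \veps_j$ and $V_k = \sum_{j \leq k} c_j^T \Omega\, c_j$. By \eqref{Ortho}, $V_n$ is the constant $v = \tr(\Xi\, \Omega\, \Xi^T)$ and $\sum_k |c_k|^2 = \tr(\Xi\, \Xi^T)$. Let $\varphi$ be the characteristic function of the noise and $Z_k = \exp(i M_k - (v - V_k)/2)$. Then,
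\begin{equation*}
\dE[Z_k - Z_{k-1} \mid \cF_{k-1}] = e^{i M_{k-1} - (v - V_k)/2}\, \big( \varphi(c_k) - e^{-c_k^T \Omega c_k/2} \big).
\end{equation*}
The first factor has modulus at most 1. Summing over $k$, we obtain
\begin{equation}
\label{CF}
\big| \dE[e^{i M_n}] - e^{-v/2} \big| \leq \tr(\Xi\, \Xi^T) \sup_{0 < |t| \leq \Vert \Xi \Vert n^{-1/4}} \frac{|\varphi(t) - e^{-t^T \Omega t/2}|}{|t|^2}.
\end{equation}
The right-hand side tends to zero under \ref{HN}, and it vanishes for a Gaussian noise. Since $M_n = \tr(\Xi^T \sum_k z_k \veps_k^T)$, this proves (i).

\subsubsection*{Part (ii)} If $\tau = n'$, then Lemma \ref{Lem_Tri}, \eqref{Adm3} and \eqref{Tau} give
\begin{equation*}
|\det \bar{R}_n| \geq |\det \bar{R}_\tau| \geq |\det \bar{R}_m| \geq 2^{-p} (\det \bar{S}_m)^{1/2}.
\end{equation*}
If $\tau = m$, then $\mu_j \geq 1/4$, the $J_j$ are deterministic intervals of length equivalent to $n/(2p)$, and we use the second bound of Lemma \ref{Lem_Tri}. So $|\det \bar{R}_n|$ is always at least the minimum of two variables, both of which are bounded below in probability by Lemma \ref{Lem_Des}(b). The same lemma shows that $S_n$ is invertible with probability tending to 1. The eigenvalues of $S_n^{-1} R_n^T R_n$ lie in $[0,1]$, and therefore
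\begin{equation*}
\kappa_n \geq \det(S_n^{-1} R_n^T R_n) = (\det \bar{R}_n)^2 / \det \bar{S}_n.
\end{equation*}
This is bounded below in probability by Lemma \ref{Lem_Des}(a). The two statements on $\wt{\theta}_n$ now follow from (i) and from $\kappa_n S_n \preceq R_n^T R_n$. Finally, $M = \sum_k x_k \veps_k^T$ is $O_p(1)$ by \eqref{Leng}, so that
\begin{equation*}
\wh{\Omega}_n = \frac{1}{n} \sum_{k=1}^n \veps_k \veps_k^T - \frac{1}{n}\, M^T \bar{S}_n^{-1} M \cvgp \Omega.
\end{equation*}

\subsubsection*{Part (iii)} We are going to show that
\begin{equation}
\label{Close}
\sum_{k=1}^n |z_k - x_k|^2 \cvgp 0.
\end{equation}
We have $y_k = H_k x_k$ with $H_k = \sqrt{k/n}\; \bar{G}_k^{-1}$. Let $y_k' = y_k \ind_{\{|y_k| \leq n^{-1/4}\}}$. By Lemma \ref{Lem_Des}(a) and (c), for every $\epsilon > 0$,
\begin{equation}
\label{Cand}
\max_{k > \epsilon n} \Vert H_k - I_p \Vert \cvgp 0 \quad \text{and} \quad \sum_{k > \epsilon n} \big( |y_k - x_k|^2 + |y_k' - x_k|^2 \big) \cvgp 0.
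\end{equation}
Fix $\delta \in (0, 1/4)$, and choose $\epsilon \in (0, \delta)$ such that $\sqrt{\epsilon} < \sqrt{t} - t$ for all $t \in [\delta, 1-\delta]$. Uniformly in $\epsilon n < k \leq \tau$,
\begin{equation*}
Q_{k-1} + y_k y_k^T \preceq \sqrt{\epsilon}\, I_p + \sum_{\epsilon n < j \leq k} y_j y_j^T \preceq \big( \sqrt{\epsilon} + k/n + o_p(1) \big) I_p.
\end{equation*}
So, with probability tending to 1, condition \eqref{Adm2} holds for all $k \leq \tau$ in $[\delta n, (1-\delta) n]$. In that case $z_k = y_k'$ for $\delta n < k \leq m$. On the other hand, \eqref{Adm2} and Lemma \ref{Lem_Des}(c) give
\begin{equation*}
\sum_{k \leq \delta n} |z_k - x_k|^2 \leq 2p \sqrt{\delta} + 2p\, \delta + o_p(1).
\end{equation*}
As $\delta$ is arbitrary, $\sum_{k \leq m} |z_k - x_k|^2 \cvgp 0$. Thus $\bar{R}_m$ and $\bar{S}_m$ both tend to $I_p/2$. The ratio $(\det R_m)^2 / \det S_m$ tends to $2^{-p}$, and $\tau = n'$ with probability tending to 1.

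It remains to check \eqref{Adm3}. For $k \geq m$, let $R_k' = \bar{R}_m + \sum_{m < j \leq k} y_j' x_j^T$. By \eqref{Cand}, we have $\max_{k \geq m} \Vert R_k' - (k/n) I_p \Vert \cvgp 0$. With probability tending to 1, all the matrices $(R_{k-1}')^{-1} H_k$ with $k > m$ therefore have a positive definite symmetric part, and then
\begin{equation*}
\frac{\det(R_{k-1}' + y_k x_k^T)}{\det R_{k-1}'} = 1 + x_k^T (R_{k-1}')^{-1} H_k\, x_k \geq 1.
\end{equation*}
By induction on $k$, condition \eqref{Adm3} holds, $z_k = y_k'$ and $\bar{R}_k = R_k'$ for $m < k \leq (1-\delta) n$. Hence $\sum_{k \leq (1-\delta) n} |z_k - x_k|^2 \cvgp 0$. Since $\sum_{k \leq n} |z_k|^2 = p$ and $\sum_{k \leq n} |x_k|^2 \cvgp p$, the remaining indices contribute at most $4p\, \delta + o_p(1)$. This proves \eqref{Close}.

Consequently $\bar{R}_n \cvgp I_p$ and $\kappa_n \cvgp 1$, while $\sum_k (z_k - x_k) \veps_k^T \cvgp 0$ by \eqref{Leng}. Now,
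\begin{equation*}
L_n^T (\wt{\theta}_n - \theta_n) = \bar{R}_n^{-1} \sum_{k=1}^n z_k \veps_k^T \quad \text{and} \quad L_n^T (\wh{\theta}_n - \theta_n) = \bar{S}_n^{-1} \sum_{k=1}^n x_k \veps_k^T.
\end{equation*}
The matrices $L_n^T$ and $(n\Sigma_n)^{1/2}$ differ by a deterministic orthogonal factor on the left, which preserves $\cN_{p \times d}(\Omega)$. Together with (i), this completes the proof. \qed

\begin{rem}
\label{Rem_Int}
Theorem \ref{Thm_Main} extends to a regression with an intercept, that is, to the regressors $(1,\, a_n + \Phi_{k-1})$ with any deterministic $a_n \in \dR^p$. In (iii), $(n\Sigma_n)^{1/2}$ is then replaced by the transpose of the lower triangular matrix that maps $(n^{-1/2}, x_k)$ to these regressors. It is enough to check Lemma \ref{Lem_Des} for $(n^{-1/2}, x_k)$. Part (a) is clear. For (b), take a unit vector $(u_0, u)$ and a small $\beta > 0$. If $|u| \leq \beta$, then $f \geq \alpha (1-\beta^2)^{1/2} - \beta (\sum_k |x_k|^2)^{1/2}$. On the set $|u| \geq \beta$ the same proof applies with $\beta s_N$ in place of $s_N$, because Lemma \ref{Lem_Sum} allows any shift. For (c), the cross term $n^{-1/2} \sum_{\ell < k \leq tn} \xi_k$ is centered with variance $O(\ell/n)$.
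\end{rem}

\subsection{Proof of Theorem \ref{Thm_Sub}}
\label{Sec_ProofSub}

We need two more lemmas. Their conclusions, like \ref{HN}--\ref{HR}, are unaffected by the change of coordinates of Section \ref{Sec_Sub}.

\begin{lem}[Spectral radius]
\label{Lem_Rad}
Assume that \ref{HN}, \ref{HI} and \ref{HR} hold. Then $\rho(\wh{F}_n) - \rho_n^{h_n} \cvgp 0$.
\end{lem}
\begin{proof}
Write $h = h_n$. Since $m_0 \to +\infty$ and $\rho_n \leq 1 + c/m_0$, Lemma \ref{Lem_Des} applies to the sample of size $m_0$. In this proof only, $L$ is the Cholesky factor of $m_0 \Sigma_{m_0}$ and $x_k = L^{-1} \Phi_{k-1}$. With $\xi_k = L^{-1} (\Phi_{k-1+h} - A_n^h \Phi_{k-1})$,
\begin{equation*}
L^{-1} (\wh{F}_n - A_n^h) L = \Big( \sum_{k=1}^{m_0} \xi_k x_k^T \Big) \Big( \sum_{k=1}^{m_0} x_k x_k^T \Big)^{-1},
\end{equation*}
and the last factor is $O_p(1)$. The vector $\xi_k$ is a linear function of $\veps_k, \ldots, \veps_{k+h-1}$ with $\dE|\xi_k|^2 \leq p/m_0$. By \eqref{Split}, $\sum_k \xi_k (x_k'')^T \cvgp 0$. The matrices $\xi_k (x_k')^T$ have second moment at most $p^2/m_0^2$, and they are orthogonal in $L^2$ when their indices differ by at least $h$. Their sum thus has second moment at most $2 h p^2/m_0 \to 0$. Hence $L^{-1} \wh{F}_n L - L^{-1} A_n^h L \cvgp 0$. The second matrix is bounded by \eqref{Doub}, and the spectral radius is uniformly continuous on bounded sets.
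\end{proof}

\begin{lem}[Short windows]
\label{Lem_Win}
Assume that \ref{HN}--\ref{HS} hold. For every $\delta > 0$, there are $\ell \geq 1$ and $a > 0$ such that, for all large $n$ and all $m \leq t \leq n - \ell$,
\begin{equation*}
\dP\Big( \sum_{j=0}^{\ell-1} \Phi_{t+j} \Phi_{t+j}^T \succeq a\, \Sigma_n \Big) \geq 1 - \delta.
\end{equation*}
\end{lem}
\begin{proof}
Suppose not. Taking $(\ell, a) = (i, 1/i)$ for $i = 1, 2, \ldots$, we find a subsequence and times $t = t_n \in [m, n]$ along which the inequality eventually fails for every fixed $(\ell, a)$.

Let $\lambda_1, \ldots, \lambda_q$ be the eigenvalues of $A$ of modulus 1. They are simple and $\rho(A) \leq 1$. By continuity of the spectral projectors, there are complex matrices $V_n$, with an invertible limit, such that
\begin{equation*}
V_n A_n V_n^{-1} = \diag(\lambda_{n,1}, \ldots, \lambda_{n,q}, A_n^-), \quad \lambda_{n,i} \to \lambda_i, \quad A_n^- \to A^-, \quad \rho(A^-) < 1.
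\end{equation*}
Write $V_n \Phi_k = (\phi_{1,k}, \ldots, \phi_{q,k}, \Psi_k)$. Then $\phi_{i,k} = \lambda_{n,i}\, \phi_{i,k-1} + \beta_{n,i}^T \veps_k$, and $\beta_{n,i}$ has a nonzero limit because the limit of $\Sigma_p$ is invertible. Let $s_{n,i}^2 = \sum_{j<n} |\lambda_{n,i}|^{2j}$, which tends to infinity, and
\begin{equation*}
\xi_k = (\phi_{1,k}/s_{n,1}, \ldots, \phi_{q,k}/s_{n,q}, \Psi_k) =: V_n' \Phi_k.
\end{equation*}
The matrix $V_n' \Sigma_n (V_n')^*$ has a bounded diagonal, so it is at most $K I_p$ for some constant $K$.

Here $\Phi_0 = O_p(1)$. Up to $o_p(1)$, the variable $\phi_{i,t}/s_{n,i}$ is thus a weighted sum of the noise whose weights tend uniformly to zero. Its variance is bounded, and bounded away from zero because $s_{n,i}^2 \leq 3 e^{2c} \sum_{j<t} |\lambda_{n,i}|^{2j}$. By Lindeberg's theorem, its limit points are centered Gaussian variables in $\dC$ with a positive second moment. Along a further subsequence, the finite-dimensional distributions of $(\xi_{t+j})_{j \geq 0}$ therefore converge to those of
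\begin{equation*}
\eta_j = (\lambda_1^j \chi_1, \ldots, \lambda_q^j \chi_q, \Psi_j^\infty),
\end{equation*}
where $\chi_i \neq 0$ almost surely and $(\Psi_j^\infty)$ is a stationary autoregression with matrix $A^-$. Its covariance $\Gamma$ is positive definite, again because the limit of $\Sigma_p$ is invertible.

As $\ell \to +\infty$, we have $\ell^{-1} \sum_{j<\ell} (\lambda_i \bar{\lambda}_{i'})^j \to 0$ for $i \neq i'$. We also have $\ell^{-1} \sum_{j<\ell} \bar{\lambda}_i^j \Psi_j^\infty \to 0$ in $L^2$, since the autocovariances are summable. With the ergodic theorem, this gives
\begin{equation*}
\frac{1}{\ell} \sum_{j=0}^{\ell-1} \eta_j \eta_j^* \cvgp \diag(|\chi_1|^2, \ldots, |\chi_q|^2, \Gamma),
\end{equation*}
and the limit is almost surely positive definite. So there are $\ell$ and $a$ such that $\lmin(\sum_{j<\ell} \eta_j \eta_j^*) > Ka$ with probability greater than $1-\delta$. By weak convergence, the same is eventually true of $\sum_{j<\ell} \xi_{t+j} \xi_{t+j}^*$. This event implies $\sum_{j<\ell} \Phi_{t+j} \Phi_{t+j}^T \succeq a \Sigma_n$, a contradiction.
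\end{proof}

We now study Step 2 as if it were always applied, and we write $\gamma = \gamma_n$. We have $g_k = \bar{G}_m^{-1} x_k$, where $\bar{G}_m$ and its inverse are $O_p(1)$. Hence parts (a) and (b) of Lemma \ref{Lem_Des} hold for $(g_k)_{k>m}$ as well. In particular, $\Lambda = \sum_{k>m} |g_k|^2 = O_p(1)$.

\subsubsection*{Normality} Let $k$ be in the body of $K_j$ and let $\bar{w}_k = (w_{k-1} + w_k)/2$. When $\zeta_k = \zeta_k^*$, the recursion \eqref{LMS} reads
\begin{equation}
\label{Mid}
u_j^T g_k^\bullet = \zeta_k + \gamma\, \bar{w}_k^T g_k^\circ.
\end{equation}
Multiplying by $\zeta_k$, we get $\zeta_k\, u_j^T g_k^\bullet = \zeta_k^2 + \gamma (|w_k|^2 - |w_{k-1}|^2)/2$. This is also true when $\zeta_k = 0$. Summing from the beginning of the block,
\begin{equation}
\label{Energy}
\sum_{i \in K_j,\, i \leq k} \zeta_i\, u_j^T g_i^\bullet = \sum_{i \in K_j,\, i \leq k} \zeta_i^2 + \frac{\gamma}{2}\, |w_k|^2.
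\end{equation}
The left-hand side is at most $\sqrt{\Lambda}$, so that $\max_k |w_k| = O_p(\gamma^{-1/2})$. This has two consequences. First, over the indices such that $|g_k| \leq n^{-1/4}$,
\begin{equation}
\label{Small}
\max |\zeta_k^*| \leq n^{-1/4} \big( 1 + O_p(\sqrt{\gamma}) \big) \cvgp 0.
\end{equation}
Second, $W_n = \sum_{k>m} z_k' (g_k^\circ)^T \cvgp 0$. Indeed, its row $j$ is the last value of $w$ in $K_j$ plus a contribution of the tail, which is $o_p(1)$ by the Cauchy--Schwarz inequality and Lemma \ref{Lem_Des}(a).

The matrix $\Delta = G_m^T (\wh{\theta}_m - \theta_n) = \bar{G}_m^{-1} \sum_{k \leq m} x_k \veps_k^T$ is $O_p(1)$, and its last $r$ rows form the matrix $(G_m^\bullet)^T (\wh{\psi}_m - \psi_n)$. Let $\Delta^\circ$ denote its first $p-r$ rows. We show below that $T_n$ is invertible with probability tending to 1, and then \eqref{EstSub} gives
\begin{equation}
\label{Lin}
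T_n (\wt{\psi}_n - \psi_n) = \sum_{k>m} z_k' \veps_k^T - W_n \Delta^\circ = \sum_{k>m} z_k' \veps_k^T + o_p(1).
\end{equation}
The $z_k'$ are predictable and $\sum_k z_k' (z_k')^T = I_r$. Moreover $\max_k |z_k'| \cvgp 0$, by \eqref{Small} on the bodies and because $|\zeta_k| \leq n^{-1/4}$ on the tails. By \eqref{CLT} and the Cram\'er--Wold device, \eqref{Lin} converges to $\cN_{r \times d}(\Omega)$.

\subsubsection*{Rate} Let $E_j$ be the sum of the $\zeta_k^2$ over the body of $K_j$. By \eqref{Energy} and the choice of the signs on the tail, $\nu_j^T u_j \geq E_j$. The rows of $N_n$ are the $\nu_j^T$, so that $N_n (u_1, \ldots, u_r)$ is lower triangular. Hadamard's and Bessel's inequalities give $|\det N_n| \geq \prod_j E_j$ and $\Vert N_n \Vert^2 \leq \Lambda$. Let $\omega = \lmin(\bar{S}_m)/\Vert \bar{S}_n \Vert$, which is bounded below in probability. Then $S_m \succeq \omega S_n$, hence $P_m \succeq \omega P_n$. Since $T_n^T T_n \succeq \lmin(N_n^T N_n)\, P_m$, we obtain
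\begin{equation}
\label{KapE}
\kappa_n' \geq \omega\, \Lambda^{1-r} \prod_{j=1}^r E_j^2.
\end{equation}

It remains to bound $E_j$ from below. If some $\zeta_k^*$ with $|g_k| \leq n^{-1/4}$ is refused in $K_j$, then $E_j \geq 1 - o_p(1)$ by \eqref{Small}. Suppose that none is refused. Let $I$ be an interval in the body, let $I' = \{ k \in I : |g_k| \leq n^{-1/4} \}$, and set $E_I = \sum_{k \in I} \zeta_k^2$ and $\Lambda_I = \sum_{k \in I'} |g_k|^2$. Let $w_*$ be the value of $w$ on entering $I$, and $v = (-\gamma w_*, u_j)$, so that $|v| \geq 1$. For $k \in I'$, \eqref{Mid} gives
\begin{equation*}
v^T g_k = \zeta_k + \gamma\, (\bar{w}_k - w_*)^T g_k^\circ \quad \text{with} \quad |\bar{w}_k - w_*| \leq (E_I \Lambda_I)^{1/2}.
\end{equation*}
By Minkowski's inequality,
\begin{equation}
\label{Track}
\lmin\Big( \sum_{k \in I'} g_k g_k^T \Big) \leq \sum_{k \in I'} (v^T g_k)^2 \leq E_I\, (1 + \gamma \Lambda_I)^2.
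\end{equation}

Take first for $I$ the whole body. The left-hand side of \eqref{Track} is bounded below in probability by Lemma \ref{Lem_Des}(a) and (b). So is $\gamma^2 E_j$, and so is $\gamma^{4r} \kappa_n'$ by \eqref{KapE}. In particular, $T_n$ is invertible with probability tending to 1.

Under \ref{HS}, fix $\delta > 0$, take $\ell$ and $a$ from Lemma \ref{Lem_Win}, and cut the body into windows $I$ of length $\ell$. Their number is equivalent to $n/(2r\ell)$. By Markov's inequality, with probability at least $1 - 2\delta$, at least half of them satisfy $\sum_{k \in I} x_k x_k^T \succeq (a/n) I_p$. At most $\Lambda \sqrt{n} = o_p(n)$ windows contain an index with $|g_k| > n^{-1/4}$. Moreover, $\gamma \Lambda_I \leq \gamma \ell/\sqrt{n} \to 0$ for every window. Summing \eqref{Track} over the windows, and allowing for the case of a refusal, we find that
\begin{equation*}
E_j \geq \min\Big( \frac{1}{2},\; \frac{a}{8\, r \ell\, \Vert \bar{S}_m \Vert} \Big)
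\end{equation*}
with probability at least $1 - 2\delta - o(1)$. Thus $E_j$ and $\kappa_n'$ are bounded below in probability.

\subsubsection*{The effect of Step 1} On $\cE_n$ we have $\kappa_n' = 1$ as soon as $S_n$ is invertible, so the bounds on the rate are unchanged. Part (iii) follows from Lemma \ref{Lem_Rad}. For the normality, we may pass to a subsequence along which $n(1-\rho_n)$ is bounded or tends to $+\infty$. In the first case $\rho_n^{h_n} \to 1$, so that $\dP(\cE_n) \to 0$ and \eqref{Lin} applies. In the second case, Lemma \ref{Lem_Des} and \eqref{Leng} give
\begin{equation*}
(G_n^\bullet)^T (\wh{\psi}_n - \psi_n) = \sum_{k > m_0 + h_n} x_k^\bullet\, \veps_k^T + o_p(1),
\end{equation*}
because the left-hand side consists of the last $r$ rows of $\bar{G}_n^{-1} \sum_k x_k \veps_k^T$. Set $z_k' = 0$ for $k \leq m$. Up to $o_p(1)$, the studentized error is then $\sum_{k > m_0 + h_n} z_k'' \veps_k^T$ with $z_k'' = \ind_{\cE_n} x_k^\bullet + \ind_{\cE_n^c}\, z_k'$. These weights are predictable since $\cE_n \in \cF_{m_0 + h_n}$. They satisfy $\sum_k z_k'' (z_k'')^T \cvgp I_r$ and $\max_k |z_k''| \cvgp 0$, and \eqref{CLT} completes the proof. \qed

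\subsection{Proof of Proposition \ref{Prop_Outer}}
\label{Sec_ProofOuter}

Fix a nondegenerate compact interval in $(1, +\infty)$. Draw $\lambda$ from it, independently of the noise, in such a way that $s = \lambda + \lambda^{-1}$ is uniformly distributed. We work under the joint distribution of $\lambda$ and of the infinite path, and we set $\cX_k = \sigma(X_1, \ldots, X_k)$. The stable component
\begin{equation*}
U_k = X_k - \lambda X_{k-1} = \sum_{j=0}^{k-1} \lambda^{-j} \veps_{k-j}
\end{equation*}
is bounded in $L^4$. The sequence $Z_k = \lambda^{-k} X_k = \sum_{j \leq k} \lambda^{-j} U_j$ converges almost surely. Given $\lambda$, its limit is Gaussian with a positive variance, hence almost surely nonzero. Let $M_k = \sum_{j \leq k} X_{j-1} \veps_j$. Then, as $k \to +\infty$,
\begin{equation}
\label{Mirror}
\frac{M_k}{X_{k-1}} - U_k = \sum_{j=0}^{k-1} \lambda^{-j} \Big( \frac{Z_{k-1-j}}{Z_{k-1}} - 1 \Big) \veps_{k-j} \cvgp 0,
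\end{equation}
since each term tends to zero in probability and $\sup_j |Z_j| / |Z_{k-1}| = O_p(1)$. This is where the reciprocity of the roots is used.

Let $V_k = \sum_{j \leq k} X_{j-1}^2$, and let $\wh{s}_k = s + M_k/V_k$ be the least squares estimator of $s$, which is $\cX_k$-measurable. Given $\cX_k$, the distribution of $s$ is $\cN(\wh{s}_k, 1/V_k)$ conditioned on the support of the prior. We have $V_k \geq X_{k-1}^2 \to +\infty$, and $\wh{s}_k \cvgp s$ by \eqref{Mirror}. Since $s$ is almost surely an interior point of the support, the effect of the conditioning tends to zero in total variation, in probability. Let $f$ be the truncation $f(x) = \max(-K, \min(x, K))$. Given $\cX_k$, the variable $f(M_k/X_{k-1})$ is a bounded odd function of $s - \wh{s}_k$. Together with \eqref{Mirror}, this shows that
\begin{equation}
\label{Hidden}
\dE[f(U_k) \mid \cX_k] \longrightarrow 0 \quad \text{in } L^2.
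\end{equation}

On the other hand, $U_k$ is almost known $\ell$ steps later. For fixed $\ell \geq 1$, the variable
\begin{equation*}
U_{k,\ell} = X_k - \frac{X_{k+\ell}}{X_{k+\ell-1}}\, X_{k-1} = U_k - \frac{X_{k-1}}{X_{k+\ell-1}}\, U_{k+\ell} = U_k - \lambda^{-\ell}\, U_{k+\ell} + o_p(1)
\end{equation*}
is $\cX_{k+\ell}$-measurable. Let $D_k = f(U_{k,\ell}) - \dE[f(U_{k,\ell}) \mid \cX_k]$. Given $\delta > 0$, the last display and \eqref{Hidden} allow us to choose $K$ and $\ell$ such that $\limsup_k \dE[(U_k - D_k)^2] \leq \delta$.

The vectors $z_{k+1} D_k$ are orthogonal in $L^2$ when their indices differ by at least $\ell$. Since $|D_k| \leq 2K$ and $\sum_k |z_k|^2 = 2$, and by Bessel's inequality,
\begin{equation*}
\dE \Big| \sum_{k=1}^{n-1} z_{k+1} D_k \Big|^2 \leq 16\, \ell K^2 \quad \text{and} \quad \dE \Big| \sum_{k=1}^{n-1} z_{k+1} (U_k - D_k) \Big|^2 \leq \delta n + o(n).
\end{equation*}
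Let $u = (1, -\lambda)^T$, so that $u^T \Phi_k = U_k$. As $\delta$ is arbitrary, $|R_n u|^2 = o_p(n)$, whereas $u^T S_n u/n \cvgp (1 - \lambda^{-2})^{-1}$. Hence $\kappa_n \leq |R_n u|^2/(u^T S_n u) \cvgp 0$. Since $\kappa_n \leq 1$, the prior average of $\dE_\lambda[\kappa_n]$ tends to zero.

For each $i \geq 1$, apply this to an interval contained in $(1, 1 + 1/i)$. We obtain integers $n_1 < n_2 < \cdots$ such that, for every $n \geq n_i$, some $\lambda \in (1, 1+1/i)$ satisfies $\dE_\lambda[\kappa_n] \leq 1/i$. We take this value as $\lambda_n$ for $n_i \leq n < n_{i+1}$. \qed

\section{Applications and perspectives}
\label{Sec_Appli}

In a scalar AR$(p)$ process, a unit root at 1 corresponds to $\psi = \theta_1 + \cdots + \theta_p = 1$. Take $r=1$ and $u_1 = 1$ in Section \ref{Sec_Sub}, so that $T_n \geq 0$. Under \ref{HN}--\ref{HR} and this null hypothesis, Theorem \ref{Thm_Sub} gives
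\begin{equation*}
\wh{\Omega}_n^{-1/2}\, T_n\, (\wt{\psi}_n - 1) \cvgd \cN(0,1)
\end{equation*}
wherever the other roots lie. The same statistic, centered at $\psi_n$, gives confidence intervals for the sum of the coefficients. Under \ref{HS}, their length is at most of the order of the OLS standard error. A unit root at $-1$, a complex pair at a given frequency and a double unit root are also linear restrictions on $\theta$, and they can be tested with $\chi^2$ critical values.

Consider next a predictive regression $Y_k' = \beta^T \Phi_{k-1} + \veps_k'$ with predictors $\Phi_k = A_n \Phi_{k-1} + \veps_k''$, where the two noises may be correlated. This is model \eqref{Model} with $Y_k = (Y_k', \Phi_k)$ and $\veps_k = (\veps_k', \veps_k'')$. Under \ref{HN}--\ref{HR}, Theorem \ref{Thm_Main} provides a joint $\chi^2_p$ test of $\beta = 0$, which is consistent against any sequence $\beta_n$ such that $\beta_n^T S_n \beta_n \cvgp +\infty$. The predictors may be cointegrated, seasonal, integrated of any order, or persistent to different degrees. By Remark \ref{Rem_Int}, an intercept can be estimated jointly with the slopes. The same theorem gives a closed-form confidence ellipsoid for all the coefficients of a non-explosive vector autoregression.

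\smallskip

To conclude, the mismatch between the nearly unstable and the unstable regimes disappears for a suitably studentized estimator, which keeps the OLS rate on both sides and agrees with the OLS on the stable one. The bound \eqref{CF} does not involve $A_n$, so that this guarantee of normality does not weaken near the unit circle.

Several questions remain. We have not run simulations, and we have not optimized the constants: our lower bound on $\kappa_n$ may be poor for large $p$, and the best attainable efficiency at a unit root is unknown to us. For linear combinations, we do not know whether the slowly diverging factor of Theorem \ref{Thm_Sub}(i) can be removed at a multiple unit root. Conditionally heteroscedastic noise is not covered. Finally, Proposition \ref{Prop_Outer} shows that an extension to the whole outer neighborhood, if it exists, cannot rest on predictable orthonormal instruments alone.

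\end{document}
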